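# A SHORT PROOF OF THE SHARP EFFICIENCY BOUND FOR WEIGHTED QUANTILE AVERAGES

Claude

*Autonomous unpublished manuscript*

Two weighted quantile averages are compared whose weight densities have a ratio with essential supremum $A$. Bickel and Lehmann showed that, where the usual variance formula holds, the relative efficiency of their estimators is at least $1/A^2$, and that this bound is sharp. Both assertions are obtained here from one quadratic form. Sharpness reduces to the sign of the constant term of a polynomial, and requires no continuity of the weights. Brief proofs are added of the companion results for $R$-estimators with smooth scores and $M$-estimators with differentiable convex loss.

*AMS subject classifications.* Primary 62G20; Secondary 62G30, 62G35.

*Key words and phrases.* Measures of location, efficiency, linear combinations of order statistics, trimmed means, quantile density.

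**1. Efficiency without symmetry.** How much can be lost by trimming a sample before averaging it? For symmetric distributions, Bickel (1965) found that the efficiency of the $\alpha$-trimmed mean relative to $\bar X$ never falls below $(1-2\alpha)^2$. Bickel and Lehmann (1975), referred to below as BL, gave up symmetry and examined three classes of location measures. They concluded that only the weighted quantile averages can combine robustness with a guaranteed efficiency. The positive part of this conclusion is their Theorem 5, which we take to be their main theorem and prove in Section 2. The negative parts are treated in Section 4.

Let $K_1,K_2$ be distributions on $(0,1)$ with densities $J_1,J_2$, and put

$$\mu_i(F)=\int_0^1F^{-1}(t)J_i(t)\,dt. \tag{1.1}$$

This measure is estimated by $\mu_i(\hat F_n)$, where $\hat F_n$ is the empirical cdf. Suppose that $F$ has density $f$, and write $q(t)=1/f[F^{-1}(t)]$. The regularity assumed in BL is that $n^{1/2}[\mu_i(\hat F_n)-\mu_i(F)]$ has asymptotic variance

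$$\sigma_i^2(F)=\operatorname{Var}U_i(T),\qquad U_i(t)=\int_{1/2}^tJ_i(s)q(s)\,ds, \tag{1.2}$$

where $T$ is uniform on $(0,1)$. (The lower limit of integration does not affect the variance.) The efficiency of the second estimator relative to the first is $e(F)=\sigma_1^2(F)/\sigma_2^2(F)$.

We shall use (1.2) in its familiar form (cf. Stigler (1974))

$$\sigma_i^2(F)=\int_0^1\!\!\int_0^1\Gamma(s,t)\,J_i(s)J_i(t)\,q(s)q(t)\,ds\,dt, \tag{1.3}$$

where $\Gamma(s,t)=\min(s,t)[1-\max(s,t)]$. To pass from (1.2) to (1.3), write the variance as $\iint_{u<v}(\int_u^vJ_iq)^2\,du\,dv$, expand the square, and note that the pairs $(u,v)$ enclosing both $s$ and $t$ fill an area $\Gamma(s,t)$. All terms are nonnegative, so this is valid even if the variance is infinite.

The proof of the inequality in BL is already brief. The simplification offered here is in the longer half of their argument, that for sharpness. They suppose that $J_2/J_1$ is close to its bound throughout an interval, estimate $\sigma_2^2$ from below by a multiple integral with truncated limits, and pass to the limit as the remaining mass collapses onto the end points. Such an interval need not exist: take $J_1\equiv1$, and $J_2$ proportional to the indicator of a closed nowhere dense set of positive measure. We retain their idea of compressing the distribution where the ratio is small, but apply it to $q$, in which (1.3) is quadratic. The interval, the truncation and the limit under the integral sign are then all unnecessary.

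The use of a positive kernel in such problems is not new. Papadatos (1995) used Hoeffding's covariance identity to find the largest variance of a single order statistic in units of the population variance, and showed that two-point distributions are extremal. A related minimax problem for the weight function was solved by Mason (1983).

**2. The bound and its sharpness.**

THEOREM 1. *Let $A<\infty$ be the smallest constant such that $J_2\le AJ_1$ almost everywhere, and let $\sigma_i^2$ be given by (1.2).*

(a) *For every $F$ for which (1.2) is defined, $\sigma_2^2(F)\le A^2\sigma_1^2(F)$.*

(b) *For every $0<c<A$ there is an $F$, with density bounded away from $0$ and $\infty$ on a bounded interval and zero elsewhere, such that $0<c^2\sigma_1^2(F)<\sigma_2^2(F)<\infty$. If $J_1$ and $J_2$ are symmetric about $\frac12$, this $F$ can be taken symmetric.*

*Thus $e(F)\ge1/A^2$ whenever the ratio is defined, and $e(F)\to1/A^2$ along a sequence of such distributions.*

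PROOF. Part (a) follows on inserting $J_2\le AJ_1$ in (1.3).

For (b), the set $E=\{J_2>cJ_1\}$ has positive measure. For $0<\varepsilon\le1$ define $F_\varepsilon$ by

$$F_\varepsilon^{-1}(t)=\int_0^tq(s)\,ds,\qquad q=1\ \text{ on }E,\quad q=\varepsilon\ \text{ off }E. \tag{2.1}$$

Its support is an interval, on which its density takes only the values $1$ and $1/\varepsilon$. Both variances are positive and finite, since $0<\Gamma\le\frac14$ and $\int J_i=1$. By (1.3), $\sigma_2^2(F_\varepsilon)-c^2\sigma_1^2(F_\varepsilon)$ is a polynomial in $\varepsilon$ with constant term

$$\int_E\int_E\Gamma(s,t)\,[J_2(s)J_2(t)-c^2J_1(s)J_1(t)]\,ds\,dt>0. \tag{2.2}$$

It is therefore positive for small $\varepsilon$. If the $J_i$ are symmetric, so is $E$, and hence so is $F_\varepsilon$. □

REMARKS.

(1) The proof of (b) does not use the finiteness of $A$. If $J_2$ is not bounded by any multiple of $J_1$, it applies to every $c$, and the infimum of the efficiency is zero. The hypothesis of the theorem is thus necessary for a positive lower bound.

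(2) For $J_1\equiv1$, the theorem says that the guaranteed efficiency relative to $\bar X$ is exactly $(\operatorname{ess\,sup}J_2)^{-2}$.

NOTE. In BL, formula (1.2) is applied to the extremal sequence without separate verification. Since we allow arbitrary weight densities, let us check that it does give the asymptotic variance under $F_\varepsilon$.

Drop the index $i$, put $Q=F_\varepsilon^{-1}$, and represent the observations as $Q(T_j)$, where the $T_j$ are independent and uniform with empirical cdf $G_n$. Then

$$n^{1/2}[\mu(\hat F_n)-\mu(F_\varepsilon)]=n^{-1/2}\sum_{j=1}^n[U(T_j)-\mathrm{E}\,U(T)]+\int_0^1R_n(t)J(t)\,dt,$$

where

$$R_n(t)=n^{1/2}\{Q(G_n^{-1}(t))-Q(t)-q(t)[t-G_n(t)]\}.$$

For fixed $t$, Bahadur's (1966) representation states that $G_n^{-1}(t)-t=t-G_n(t)+o_p(n^{-1/2})$. Hence $R_n(t)\to0$ in probability wherever $Q'(t)=q(t)$, that is, for almost all $t$.

The beta and binomial moments give $n\mathrm{E}[G_n^{-1}(t)-t]^2\le\frac12$ and $n\mathrm{E}[G_n(t)-t]^2\le\frac14$. As $Q$ has Lipschitz constant at most $1$, we get $\mathrm{E}R_n^2(t)\le2$. Thus $\mathrm{E}|R_n(t)|\to0$ boundedly for almost all $t$, and the remainder integral tends to zero in mean. Since $U$ is bounded, the central limit theorem applies to the sum.

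**3. Some examples.** Consider first the comparison of the $\alpha$-trimmed mean with $\bar X$, for $0<\alpha<\frac12$. Here $A=1/(1-2\alpha)$ and $E=(\alpha,1-\alpha)$ for every $c<A$, so that $F_\varepsilon$ is a histogram with three cells. Put $b=\frac12-\alpha$ and $V=|T-\frac12|$. The variables $U_i(T)$ are symmetric about zero, with

$$|U_1(T)|=\min(V,b)+\varepsilon(V-b)^+,\qquad |U_2(T)|=\min(V,b)/(2b).$$

Taking second moments, we find

$$e(F_\varepsilon)=(1-2\alpha)^2+\frac{4\alpha^2\varepsilon\,[3(1-2\alpha)+2\alpha\varepsilon]}{1+4\alpha}. \tag{3.1}$$

Some values are shown below. The column $\varepsilon=1$ corresponds to the uniform distribution.

TABLE 3.1
*Efficiency of the trimmed mean under $F_\varepsilon$*

| $\alpha$ | $\varepsilon=1$ | $\varepsilon=.5$ | $\varepsilon=.1$ | $(1-2\alpha)^2$ |
|---|---|---|---|---|
| .05 | .833 | .821 | .812 | .81 |
| .1 | .714 | .676 | .647 | .64 |
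| .25 | .500 | .359 | .269 | .25 |

As a second example, let $F$ put mass $t$ at $0$ and mass $1-t$ at $1$, and let $\hat t$ be the proportion of zeros in the sample. The estimators are then $1-K_i(\hat t)$. At almost every $t$, both $K_i$ are differentiable with derivative $J_i(t)$, and the delta method gives the asymptotic variances $J_i^2(t)\,t(1-t)$. Hence, for almost all $t$ with $J_2(t)>0$,

$$e(F)=[J_1(t)/J_2(t)]^2. \tag{3.2}$$

If the extremal distributions are not required to have densities, (3.2) by itself proves sharpness. It is the large-sample counterpart of the two-point extremals of Papadatos (1995).

**4. The other two classes.** The following results correspond to Theorems 7 and 2 of BL. They are independent of Theorem 1, and are included to complete the comparison of the three classes.

**4A. $R$-estimators.** Let $L$ be even, convex and continuous on $[-1,1]$, with $L(0)=0<L(1)$. The associated $R$-estimator estimates a solution $\theta$ of

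$$\int L'[F(x)-F(2\theta-x)]f(x)\,dx=0. \tag{4.1}$$

For smooth $L$, its efficiency relative to $\bar X$ is given in BL, following Huber (1972), by

$$\frac{\operatorname{Var}X\,\big(\int W'f\big)^2}{\operatorname{Var}W(X)},\qquad W'(x)=L''[F(x)-F(2\theta-x)]\,f(2\theta-x). \tag{4.2}$$

We use the example which BL adapted from Høyland (1965), but solve for its parameter directly.

THEOREM 2. *If $L$ is twice continuously differentiable on $(-1,1)$, there is a density for which $\theta=0$ solves (4.1) and the efficiency (4.2) is zero.*

PROOF. Choose $0<p<1$ with $L(p)=\frac12L(1)$. Let $f=p$ on $(-1,0)$, $f=1-p$ on $(1,2)$, and $f=0$ elsewhere. At $\theta=0$, the substitution $v=F(x)-F(-x)$ turns the left side of (4.1) into

$$\int_{-p}^0L'(v)\,dv+\int_p^1L'(v)\,dv=L(1)-2L(p)=0.$$

Since $f(x)f(-x)=0$, the function $W$ is constant on each of the two intervals, and the numerator of (4.2) vanishes. The two constants differ by $\int_0^1L''(px)\,p\,dx=L'(p)\ge L(p)/p>0$, so the denominator is positive. □

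The median, for which $L(y)=|y|$, is not covered by (4.2). Its efficiency $4f^2(\theta)\operatorname{Var}X$ is zero when the variance is finite and a continuous density vanishes at the median.

**4B. $M$-estimators.** The argument below is the classical one for homogeneous means (Hardy, Littlewood and Pólya (1952), Theorem 84). For generalized quantiles, see Bellini, Klar, Müller and Rosazza Gianin (2014). That the differentiability conditions of their theorem can be weakened is reported in BL as a referee's observation.

THEOREM 3. *Let $\rho$ be even, convex and differentiable, with derivative $\psi$. Suppose that for every $F$ supported on at most two points, $\int\rho(x-\theta)\,dF(x)$ has a unique minimizer $\mu(F)$, and that $\mu$ is equivariant under positive changes of scale. Then $\psi(x)=k|x|^\gamma\operatorname{sgn}x$ for some $k,\gamma>0$.*

PROOF. The function $\psi$ is odd, continuous and nondecreasing. It is positive on $(0,\infty)$, since otherwise a point mass would not have a unique minimizer.

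Given $x>0$, place masses proportional to $\psi(1)$ and $\psi(x)$ at $x$ and $-1$ respectively. Then $\int\psi\,dF=0$, so $\mu(F)=0$. This remains true after rescaling by $y>0$, and hence

$$\psi(1)\psi(xy)=\psi(x)\psi(y).$$

Thus $\log[\psi(e^u)/\psi(1)]$ is continuous and additive in $u$, and so equals $\gamma u$ for some $\gamma$. Since $\psi(0+)=0$, we have $\gamma>0$. □

These functions $\psi$ are unbounded. An arbitrarily small mass placed far enough away therefore moves $\mu$ as far as we please, and none of the corresponding measures is robust.

**5. Conclusion.** Under the conditions of Section 4, $R$-estimators have no positive efficiency guarantee, and scale equivariant $M$-measures are not robust. For a weighted quantile average with weight density $J$, Theorem 1 identifies the guarantee, over the distributions for which (1.2) holds, as $(\operatorname{ess\,sup}J)^{-2}$. If $J$ vanishes near $0$ and $1$, the measure is also continuous under convergence in law, since quantile functions then converge boundedly almost everywhere on the support of $J$. Bounded weights of this kind, and in particular those of the trimmed means, therefore meet both requirements.
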